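# AN ORDER BARRIER FOR PENALTY PATHS OF SMOOTH MONOTONE MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Huang showed that if the power penalty solutions of a solvable monotone mixed complementarity problem (MiCP) converge, then their limit is a solution. We study how fast this limit is approached as the penalty parameter $\lambda$ grows. We construct one $C^\infty$ monotone MiCP in five variables, with a Lipschitz error bound, on which no fixed continuous nondecreasing penalty function gives convergence to a limit with order greater than one. We also prove matching upper bounds for every power parameter $k\ge1$. If the mapping is monotone on the whole space and a Lipschitz error bound holds, bounded penalty solutions approach the set of solutions whose slack has least $\ell_{1+k}$ norm. The worst-case order is exactly $k/(k+1)$ for $C^1$ mappings, $\max\{\beta,k/(k+1)\}$ for $C^{1,\beta}$ mappings, $1$ for $C^\infty$ mappings, and $k$ for real analytic mappings. For a linearly constrained variational inequality with a strongly monotone, locally Lipschitz mapping and a constraint matrix of full row rank, the multipliers converge with order $k$, even if the multiplier set is unbounded. On a four-link traffic network with merely monotone costs, the computed travel cost converges with order one for every $k\ge 1$.

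*2020 Mathematics Subject Classification.* Primary: 90C33; Secondary: 65K15, 90B20.

*Key words and phrases.* Mixed complementarity problem, power penalty method, order barrier, Lagrange multiplier, traffic assignment problem.

## 1. Introduction

Many equilibrium models can be written as a mixed complementarity problem (MiCP)
$$G(x,y)=0,\qquad 0\le y\perp H(x,y)\ge0 .$$
The KKT system of a linearly constrained variational inequality (VI) is an important example; see [4]. The power penalty method replaces the complementarity condition by the equation $H(x,y)=\lambda[y]_-^{1/k}$. It was developed for option valuation in [16], and for finite-dimensional linear, nonlinear and mixed problems in [14, 7, 8]. If $\Phi=(G,H)$ is continuous and $\xi$-monotone, the error is $O(\lambda^{-k/\xi})$, so any order can be reached by raising $k$. Similar estimates for some structured problems that are not $\xi$-monotone are given in [13, 15].

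Chen and Huang [3] took two further steps. For a solvable monotone MiCP, they proved that the limit of the penalty solutions is a solution whenever it exists [3, Theorem 2.4]. For a linearly constrained $\xi$-monotone VI with a bounded multiplier set, they proved the order $k/\xi$ for the primal variable [3, Theorem 3.4]. The first result has no rate, and the second does not estimate the multipliers, which are the travel costs in their traffic model. We ask whether an order that grows with $k$ can be added to these results.

Some regularity is needed to obtain any rate. We assume a Lipschitz error bound, which every solvable affine problem has [10]. Bounded penalty solutions are then within $O(\lambda^{-k})$ of the solution set, but they may still move slowly along that set. Our results measure this movement.

The main result, Theorem 2.7, is an order barrier. There is one $C^\infty$ monotone problem with a Lipschitz error bound on which the distance to the limit is of exact order $1/\lambda$ for every $k\ge1$. On the same problem, replacing $t^{1/k}$ by any other continuous nondecreasing penalty function never gives $O(\lambda^{-1-\delta})$ with $\delta>0$.

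Theorems 2.5 and 2.8 determine how the order depends on smoothness. Let $k\ge1$, let $\Phi$ be monotone on the whole space with a Lipschitz error bound, and let the penalty solutions be bounded. They approach the set $S_k$ of solutions that minimize $\|H\|_{1+k}$, with the following exact worst-case orders.

| Class of $\Phi$ | Order of the distance to $S_k$ |
|---|---|
| $C^1$ | $k/(k+1)$ |
| $C^{1,\beta}$, $0<\beta\le1$ | $\max\{\beta,\ k/(k+1)\}$ |
| $C^\infty$ | $1$ |
| real analytic | $k$ |

In the examples that attain these orders, $S_k$ is a single point, namely the limit.

The selection of a limit by penalty paths is classical in convex programming [1]. The closest work on the distance to the limit is that of Tseng, for perturbed linear programs [11] and regularized complementarity problems [12]. For central paths, analyticity is known to help convergence [9], while $C^\infty$ data can produce divergence [5]. Our Lemma 2.4 is a perturbed form of the Lipschitz continuity of best $\ell_p$ approximation, due to Berens, Finzel, Li and Xu [2], and like their work it uses Hoffman's bound. To our knowledge, the barrier and the exact orders above are new.

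Section 2 proves the upper and lower bounds for the MiCP. Section 3 treats the multipliers of a linearly constrained VI. Section 4 gives the traffic example, and Section 5 concludes.

## 2. Penalty paths for the monotone MiCP

### 2.1. The penalty method

We write $z=(x,y)\in\mathbb R^m\times\mathbb R^n$ and $[v]_\pm=\max\{\pm v,0\}$. Powers, minima and scalar functions act componentwise, and $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $c$ denote positive constants independent of $\lambda$. A mapping is $C^{1,\beta}$ if its Jacobian is $\beta$-Hölder continuous on bounded sets. We call $\Phi$ monotone if $(z-z')^T(\Phi(z)-\Phi(z'))\ge0$ for all $z,z'$ in the whole space.

**Problem 1.** Given $\Phi=(G,H)$, find $z=(x,y)$ such that
$$G(z)=0,\qquad 0\le y\perp H(z)\ge0 .$$

The solution set is denoted by $S$. It is the zero set of
$$\rho(z)=\|G(z)\|+\|\min\{y,H(z)\}\| .$$

**Definition 2.1.**

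1. Problem 1 has a *Lipschitz error bound* if $S\neq\emptyset$ and, on each bounded set, $\operatorname{dist}(z,S)\le C\rho(z)$ for some $C$.
2. $S_k$ is the set of minimizers of $\|H(z)\|_{1+k}$ over $S$.
3. A *penalty function* is a continuous nondecreasing $\psi:[0,\infty)\to[0,\infty)$, independent of $\lambda$, with $\psi(0)=0$ and $\psi(t)>0$ for $t>0$.

**Problem 2.** Given a penalty function $\psi$ and $\lambda>1$, find $z_\lambda=(x_\lambda,y_\lambda)$ such that
$$G(z_\lambda)=0,\qquad H(z_\lambda)=\lambda\,\psi([y_\lambda]_-). \tag{1}$$

The power penalty equation is the case $\psi(t)=t^{1/k}$. Its smoothed version [16, 3], with a fixed smoothing parameter, is also of the form (1).

We use the following standard facts [4, 6].

**Proposition 1.**

1. The solution set of a continuous monotone VI on a closed convex set is closed and convex. This covers monotone MiCPs and monotone equations.
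2. A $C^1$ mapping $\Phi$ is monotone if and only if $v^T\Phi'(z)v\ge0$ for all $z$ and $v$.
3. (Hoffman) For a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the norm of the violation at that point.

### 2.2. Convergence analysis

Throughout this subsection, $\Phi$ is monotone and locally Lipschitz, $S\ne\emptyset$, and $k\ge1$. For all large $\lambda$, the point $z_\lambda$ solves the power penalty equation, and these points form a bounded family. Put
$$q=1+k,\quad \varepsilon=\lambda^{-k},\quad s_\lambda=H(z_\lambda),\quad e_\lambda=\operatorname{dist}(z_\lambda,S),\quad E_\lambda=\operatorname{dist}(z_\lambda,S_k).$$
Then (1) gives
$$s_\lambda\ge0,\qquad [y_\lambda]_-=\varepsilon s_\lambda^k,\qquad \rho(z_\lambda)=\varepsilon\|s_\lambda^k\|. \tag{2}$$
Let $p_\lambda$ be the projection of $z_\lambda$ onto $S$, and let $V$ be the linear space parallel to the affine hull $\operatorname{aff}S$.

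**Lemma 2.2.** There is a linear mapping $J$ on $V$ such that
$$\Phi(p)-\Phi(p')=J(p-p')\quad(p,p'\in S),\qquad v^TJv=0\quad(v\in V).$$
If $\Phi$ is $C^1$, then
$$\Phi'(p)v=Jv,\qquad \Phi'(p)^Tv=-Jv\qquad(p\in S,\ v\in V). \tag{3}$$
Moreover, $S$ is a polyhedron in each of the following cases:

(a) $\Phi$ is affine on $\operatorname{aff}S$;

(b) $\Phi$ is $C^1$ and a Lipschitz error bound holds.

*Proof.* Let $p_1,p_2\in S$. Complementarity gives $(p_1-p_2)^T(\Phi(p_1)-\Phi(p_2))\le0$, and monotonicity forces equality. Let $p=\mu_1p_1+\mu_2p_2$ be a convex combination, and put $w=\mu_1\Phi(p_1)+\mu_2\Phi(p_2)$. The equality just obtained implies that, for every $z$,
$$(z-p)^T(\Phi(z)-w)=\sum_{i=1}^2\mu_i(z-p_i)^T(\Phi(z)-\Phi(p_i))\ge0 .$$
Take $z=p+td$, divide by $t$, and let $t\downarrow0$. Since $d$ is arbitrary, $\Phi(p)=w$. Thus $\Phi$ is affine on $S$, which defines $J$. The form $v^TJv$ vanishes on $S-S$, a neighborhood of $0$ in $V$, and hence on $V$.

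If $\Phi$ is $C^1$, differentiation along segments in $S$ gives the first identity in (3), because $S-p$ spans $V$. The matrix $\Phi'(p)+\Phi'(p)^T$ is positive semidefinite and its quadratic form vanishes at $v$. It therefore annihilates $v$, which gives the second identity.

Let $\Phi_0=(G_0,H_0)$ be the affine extension of $\Phi|_S$ to $\operatorname{aff}S$, and put
$$P=\{z\in\operatorname{aff}S:\ y\ge0,\ H_0(z)\ge0\}\supseteq S .$$
The polynomial identities $G_0(z)=0$ and $y^TH_0(z)=0$ hold on $S$, hence on $\operatorname{aff}S$. Thus $G_0=0$ and $\min\{y,H_0\}=0$ on $P$. In case (a) this gives $S=P$.

In case (b), suppose that $z\in P\setminus S$. Let $p$ be its projection onto $S$, and put $z(t)=p+t(z-p)\in P$ for $0<t\le 1$. By (3), $\Phi(z(t))=\Phi_0(z(t))+o(t)$, so $\rho(z(t))=o(t)$. But $\operatorname{dist}(z(t),S)=t\|z-p\|$, contrary to the error bound. Hence $S=P$. ∎

The first step in the next proof is the estimate of [3, Lemma 2.2], written in terms of $s_\lambda$.

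**Lemma 2.3.** Every cluster point of $z_\lambda$ as $\lambda\to\infty$ lies in $S_k$. The mapping $H$ takes a single value $\bar s$ on $S_k$, and
$$\|s_\lambda-\bar s\|\le Ce_\lambda^{1/q}.$$
If a Lipschitz error bound holds, then $e_\lambda\le C\varepsilon$.

*Proof.* Let $z^*=(x^*,y^*)\in S$ and $s^*=H(z^*)$. We have $[y_\lambda]_+^Ts_\lambda=0$ and $(y^*)^Ts^*=0$, and these four vectors are nonnegative. Therefore
$$0\le(z_\lambda-z^*)^T(\Phi(z_\lambda)-\Phi(z^*))=(y_\lambda-y^*)^T(s_\lambda-s^*)\le\varepsilon(s_\lambda^k)^T(s^*-s_\lambda). \tag{4}$$
Hölder's inequality now gives
$$\|s_\lambda\|_q\le\|s^*\|_q. \tag{5}$$
By (2), $\rho(z_\lambda)=O(\varepsilon)$. This proves the last assertion and shows that all cluster points lie in $S$. By (5), they lie in $S_k$.

The set $H(S)$ is convex by Lemma 2.2, and $\|\cdot\|_q^q$ is strictly convex. Its minimizer $\bar s$ on $H(S)$ is therefore unique and satisfies $(\bar s^k)^T(H(p_\lambda)-\bar s)\ge0$. We use (4) with $s^*=\bar s$, together with $|a^k-b^k|\ge|a-b|^k$ for $a,b\ge0$, to obtain
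$$
\begin{aligned}
\|s_\lambda-\bar s\|_q^q&\le(s_\lambda^k-\bar s^k)^T(s_\lambda-\bar s)\le(\bar s^k)^T(\bar s-s_\lambda)\\
&\le(\bar s^k)^T(H(p_\lambda)-H(z_\lambda))\le Ce_\lambda .
\end{aligned}
$$
∎

To improve this estimate we separate two kinds of perturbation. Only one of them is raised to a fractional power. We write $\Pi_L$ for the orthogonal projection onto a subspace $L$.

**Lemma 2.4.** For each subspace $L\subseteq\mathbb R^n$ there is a constant $C$ such that, for all $s,s'\ge0$,
$$\|s-s'\|\le C\Big(\operatorname{dist}(s-s',L)+\big\|\Pi_L\big(s^k-(s')^k\big)\big\|^{1/k}\Big).$$

*Proof.* Put $d=s-s'$, $w=s^k-(s')^k$, $\delta=\operatorname{dist}(d,L)$ and $\eta=\|\Pi_Lw\|$. The vectors $d$ and $w$ have the same signs, so they lie in a common closed orthant $O$. There are finitely many orthants. Hoffman's bound thus gives $\ell\in L\cap O$ with $\|d-\ell\|\le C\delta$.

If $\ell=0$, we are done. Otherwise choose $i$ with $|\ell_i|=\|\ell\|_\infty$. All terms of $w^T\ell$ are nonnegative, so
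$$|w_i||\ell_i|\le w^T\ell\le\eta\sqrt n\,|\ell_i| .$$
Hence $|d_i|\le|w_i|^{1/k}\le(\sqrt n\,\eta)^{1/k}$. The result follows from $|\ell_i|\le|d_i|+C\delta$ and $\|d\|\le\sqrt n\,|\ell_i|+C\delta$. ∎

**Theorem 2.5.** Under the assumptions of this subsection, the following hold.

1. If $\Phi$ is $C^1$ and a Lipschitz error bound holds, then $E_\lambda=O(\lambda^{-k/(k+1)})$.
2. If, in addition, $\Phi$ is $C^{1,\beta}$ with $0<\beta\le1$, then $E_\lambda=O(\lambda^{-\beta})$.
3. If $\Phi$ is affine on $\operatorname{aff}S$, in particular if $\Phi$ is real analytic, then $E_\lambda\le Ce_\lambda$ for large $\lambda$. Under a Lipschitz error bound this gives $E_\lambda=O(\lambda^{-k})$.

*Proof.* An analytic mapping that is affine on the convex set $S$ is affine on $\operatorname{aff}S$, by the identity theorem. In all three cases, Lemma 2.2 shows that $S$ is a polyhedron on which $H$ is affine. Since $S_k=\{z\in S:H(z)=\bar s\}$, Hoffman's bound at $p_\lambda$ gives
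$$E_\lambda\le C(e_\lambda+\|s_\lambda-\bar s\|). \tag{6}$$
Part 1 follows from (6) and Lemma 2.3.

For the other parts, note that the set $\{i:(y_\lambda)_i<0\}$ has finitely many possible values. It suffices to fix a value $I$ that occurs for arbitrarily large $\lambda$, and to consider only those $\lambda$. A cluster point $\bar z$ of this subfamily satisfies $H(\bar z)=\bar s$ and belongs to the polyhedron
$$Q=\{z\in S:\ y_i=0\ (i\in I),\ \ H_i(z)=0\ (i\notin I)\}.$$
The point $p_\lambda\in S$ violates the displayed equations by $O(e_\lambda)$. Hence there is $p\in Q$, depending on $\lambda$, with $\|z_\lambda-p\|\le Ce_\lambda$.

Let $W\subseteq V$ be the linear space parallel to $\operatorname{aff}Q$. For $v\in W$, the $y$-components of $v$ indexed by $I$ vanish, and $Jv=(0,\ell)$ with $\ell$ supported in $I$. Let $L$ be the space of all these $\ell$. Since $H(p)-\bar s\in L$,
$$\operatorname{dist}(s_\lambda-\bar s,L)\le Ce_\lambda. \tag{7}$$

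Given $\ell\in L$, choose $v\in W$ with $Jv=(0,\ell)$ and $\|v\|\le C\|\ell\|$. Put
$$R=v^T(\Phi(z_\lambda)-\Phi(p))+(Jv)^T(z_\lambda-p).$$
The products $v^T\Phi(z_\lambda)$, $v^T\Phi(p)$ and $(Jv)^Tp$ vanish, because in each of them the factors have disjoint supports. Thus
$$R=\ell^Ty_\lambda=-\varepsilon\,\ell^Ts_\lambda^k. \tag{8}$$

In part 2, (3) gives
$$R=v^T\big(\Phi(z_\lambda)-\Phi(p)-\Phi'(p)(z_\lambda-p)\big),$$
so $|R|\le C\|\ell\|\varepsilon^{1+\beta}$. By (8), $\|\Pi_Ls_\lambda^k\|\le C\varepsilon^\beta$, and in the limit $\Pi_L\bar s^k=0$. Lemma 2.4 and (7) yield
$$\|s_\lambda-\bar s\|\le C(\varepsilon+\varepsilon^{\beta/k})=O(\lambda^{-\beta}).$$
Now apply (6).

In part 3, $\Phi(p+tv)=\Phi(p)+tJv$ for all real $t$. Monotonicity between $z_\lambda$ and $p+tv$, together with $v^TJv=0$, gives
$$(z_\lambda-p)^T(\Phi(z_\lambda)-\Phi(p))-tR\ge0\qquad(t\in\mathbb R).$$
Therefore $R=0$. It follows that $\Pi_Ls_\lambda^k=\Pi_L\bar s^k=0$, and Lemma 2.4, (7) and (6) give $E_\lambda\le Ce_\lambda$. ∎

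**Remark 1.** Two special cases show where a slow example must be sought. If $\Phi$ is $C^1$ with symmetric Jacobian, then $J=0$ by (3), so $S_k=S$. Next suppose that $\bar s_i>0$ whenever $H_i$ is not identically zero on $S$. In the application of Lemma 2.4, the chosen index then has $\bar s_i>0$ and $|w_i|\ge\bar s_i^{\,k-1}|d_i|$, so part 2 improves to $O(\lambda^{-k\beta})$. A slow smooth example must therefore be asymmetric, and the selection of $\bar s$ must drive to zero a slack that is positive at other solutions.

### 2.3. Lower bounds

The examples use the following mechanism. One constraint is violated by $t\approx\lambda^{-k}$. A nonlinear coupling makes a second constraint violated by about $t^2$. The slack of the second constraint is a coordinate along $S$, and the penalty equation sets it to about $\lambda(t^2)^{1/k}\approx1/\lambda$. The next lemma builds such a coupling into a monotone problem.

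**Lemma 2.6.** Let $g_1,\dots,g_m\in C^1(\mathbb R^2)$ and $M_0\ge1$. Suppose that each $g=g_j$ satisfies
$$g(x,y)\ge0=g(x,0)\quad\text{for }x\ge0,\ y\in\mathbb R,\qquad (\partial_yg)^2\le-M_0\,\partial_xg\quad\text{on }\mathbb R^2. \tag{9}$$
Put $M=mM_0$. With free variables $x_1,\dots,x_m$ and constrained variables $y_0,\dots,y_m$, define
$$G_j=-y_j-g_j(x_j,y_0),\qquad H_j=x_j\quad(1\le j\le m),\qquad H_0=1+My_0. \tag{10}$$
Then $\Phi$ is monotone, $S=\{x\ge0,\ y=0\}$, $S_k=\{0\}$ for every $k$, and a Lipschitz error bound holds. For every penalty function, (1) has a unique solution. It is given by $y_0=-t$ and $y_j=-g_j(x_j,-t)$, where
$$\lambda\psi(t)=1-Mt,\qquad x_j=\lambda\psi\big(g_j(x_j,-t)\big),\qquad x_j\ge0. \tag{11}$$
As $\lambda$ increases to infinity, $t$ decreases continuously to $0$.

*Proof.* The coupling of $x_j$ with $y_j$ is skew-symmetric. The quadratic form of $\Phi'$ in a direction $(\dot x,\dot y)$ is therefore
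$$\sum_{j=1}^m\big(-\partial_xg_j\,\dot x_j^2-\partial_yg_j\,\dot x_j\dot y_0+M_0\dot y_0^2\big),$$
which is nonnegative by (9).

Every point with $x\ge0$ and $y=0$ is a solution. Conversely, since $M\ge1$, any $z$ satisfies $|y_0|\le\rho(z)$ and $[x_j]_-\le\rho(z)$. On bounded sets,
$$|y_j|\le|G_j|+\big|g_j(x_j,y_0)-g_j([x_j]_+,0)\big|\le C\rho(z).$$
This identifies $S$ and proves the error bound. On $S$ we have $H=(1,x_1,\dots,x_m)$, so $S_k=\{0\}$.

In (1), the equation for $H_0$ forces $y_0=-t$ with $0<t<1/M$ and $\lambda=(1-Mt)/\psi(t)$. The last expression is a continuous, strictly decreasing bijection from $(0,1/M)$ onto $(0,\infty)$. The equation for $H_j$ gives $x_j\ge0$, and then $G_j=0$ gives $y_j=-g_j(x_j,-t)\le0$. This proves (11). The right-hand side of the equation for $x_j$ is continuous, nonnegative and nonincreasing on $[0,\infty)$, so that equation has exactly one root. ∎

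We now give smooth functions that satisfy (9). Fix $a,\zeta\in C^\infty(\mathbb R)$ such that

- $a>0$, $a'<0$, $a(x)=2-x$ for $x\le3/2$, and $a(x)=e^{-x}$ for $x\ge2$;
- $\zeta'\le0$, $\zeta=0$ on $[-1/2,\infty)$, and $\zeta'=-a^2$ on $(-\infty,-1]$.

If $\phi\in C^\infty(\mathbb R)$, $\phi(0)=0$, and $\phi,\phi'$ are bounded, then
$$g(x,y)=\phi(y)^2a(x)+\zeta(x) \tag{12}$$
satisfies (9) for some $M_0$. Indeed, $(\partial_yg)^2\le C\phi^2a^2$ and $-\partial_xg=\phi^2|a'|+|\zeta'|$. For $x\ge-1$ we have $a^2\le C|a'|$, and for $x\le-1$ we have $\phi^2a^2\le C|\zeta'|$.

We use two choices of $\phi$. Let $\phi_1$ be smooth with compact support and $\phi_1(y)=y$ on $[-2,2]$. Let
$$\phi_2(y)=\exp\big(-\tfrac12\log^2|y|\big)\cos\big(\pi\log|y|\big),\qquad\phi_2(0)=0 .$$
All derivatives of $\phi_2$ tend to zero as $y\to0$ and as $|y|\to\infty$, so $\phi_2$ has the required properties. Let $g_1,g_2$ be the corresponding functions (12).

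**Theorem 2.7.** The problem (10) with $m=2$ and these $g_1,g_2$ is a $C^\infty$ monotone MiCP in five variables with a Lipschitz error bound. Its penalty solutions have the following properties.

1. For the power penalty with any $k\ge1$, we have $c/\lambda\le\|z_\lambda\|\le C/\lambda$ for large $\lambda$.
2. For every penalty function $\psi$, every point $z_\infty$ and every $\delta>0$,
$$\limsup_{\lambda\to\infty}\ \lambda^{1+\delta}\|z_\lambda-z_\infty\|=\infty .$$

*Proof.* The first assertion follows from Lemma 2.6. Write $t=e^{-\tau}$. Then (11) becomes
$$x_1=\lambda\psi\big(e^{-2\tau}a(x_1)\big),\qquad x_2=\lambda\psi\big(e^{-\tau^2}\cos^2(\pi\tau)\,a(x_2)\big). \tag{13}$$
Note that $a\le2$ on $[0,\infty)$ and $a\ge1$ on $[0,1]$.

For the power penalty, $t\sim\lambda^{-k}$. By (13), both $x_1$ and $x_2$ are $O(1/\lambda)$. Hence $a(x_1)\to2$ and
$$x_1\sim2^{1/k}\lambda^{-1}. \tag{14}$$
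Since $y_\lambda=O(\lambda^{-k})$, part 1 follows.

For part 2, suppose that $\|z_\lambda-z_\infty\|=O(\lambda^{-1-\delta})$. Every large $\tau$ corresponds to a value of $\lambda$. Put
$$\Lambda(\tau)=-\log\psi(e^{-\tau}).$$
This function is nondecreasing and tends to infinity, and $\log\lambda=\Lambda(\tau)+o(1)$ by (11). The coordinate $y_0=-t$ tends to zero, so $t=O(\lambda^{-1-\delta})$. Consequently
$$\Lambda(\tau)\le\tau\qquad\text{for large }\tau. \tag{15}$$
Let $\gamma=2+\delta/2$. We distinguish two cases.

*Case 1: $x_1\to0$.* For large $\tau$, (13) gives
$$\lambda\psi(e^{-2\tau})\le x_1\le C\lambda^{-1-\delta}.$$
Taking logarithms, we get $\Lambda(2\tau)\ge\gamma\Lambda(\tau)$ for all large $\tau$. For a large $\tau_0$, iteration yields $\Lambda(2^j\tau_0)\ge\gamma^j\Lambda(\tau_0)$ for all $j$. Since $\gamma>2$, this contradicts (15).

*Case 2: $x_1$ has a positive limit.* For large $\tau$, (13) gives
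$$c\le x_1\le\lambda\psi(2e^{-2\tau})\le\lambda\psi(e^{-3\tau/2}).$$
Hence $\Lambda(3\tau/2)\le\Lambda(\tau)+C$. By iteration and the monotonicity of $\Lambda$,
$$\Lambda(\tau)=O(\log\tau). \tag{16}$$
Now consider $x_2$. It vanishes whenever $\tau-\frac12$ is an integer, so its limit is $0$. For large integers $\tau$, (13) therefore gives
$$\lambda\psi(e^{-\tau^2})\le x_2\le C\lambda^{-1-\delta},$$
and so $\Lambda(\tau^2)\ge\gamma\Lambda(\tau)$. The square of an integer is an integer. Starting from a large integer $\tau_0$, we obtain $\Lambda(\tau_0^{2^j})\ge\gamma^j\Lambda(\tau_0)$ for all $j$. By (16), the left-hand side is $O(2^j)$, which is again a contradiction. ∎

**Theorem 2.8.** Let $k\ge1$. For each class in the table of Section 1, let $\nu$ be the order listed there. The class contains a monotone problem with a Lipschitz error bound for which $S_k=\{0\}$, the power penalty solution is unique, and
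$$c\lambda^{-\nu}\le\|z_\lambda\|\le C\lambda^{-\nu}\qquad\text{for large }\lambda.$$

*Proof.* For the analytic class, take $m=0$, $n=1$ and $H(y)=1+y$. Then $\rho(y)=|y|$ and $y_\lambda\sim-\lambda^{-k}$. Theorem 2.7 covers $C^\infty$ and $C^{1,1}$. It remains to construct a $C^{1,\beta}$ example of order $\beta$ for
$$k/(k+1)\le\beta<1 ,$$
since the example with $\beta=k/(k+1)$ also serves for all less regular classes.

Let $\omega(\sigma)=\exp(-1/(1-\sigma^2))$ for $|\sigma|<1$, and $\omega=0$ elsewhere. Put $\chi(\sigma)=\int_\sigma^\infty\omega$. The function $\omega$ decreases on $[0,1]$ and is bounded away from zero on $[-1/2,0]$, so
$$\chi\le C\omega\qquad\text{on }[-1/2,\infty). \tag{17}$$
For $x\in\mathbb R$ and $0<|w|\le1$, write $\eta=|w|$ and $\sigma=x/\eta^{1-\beta}$. Define
$$f(x,w)=\eta^{1+\beta}\chi(\sigma),\qquad f(x,0)=0,\qquad g(x,y)=f(x,\sin y)+[x]_-^{1+\beta}.$$

We first check regularity. For $w\ne0$,
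$$\partial_xf=-\eta^{2\beta}\omega(\sigma),\qquad \partial_wf=\operatorname{sgn}(w)\,\eta^\beta\big((1+\beta)\chi(\sigma)+(1-\beta)\sigma\omega(\sigma)\big). \tag{18}$$
The first derivatives are $O(\eta^\beta)$, so $f$ is $C^1$ with zero gradient at $w=0$. Since $\omega$ has compact support, the second derivatives are $O(\eta^{\beta-1})$. Consider two points at distance $r$. If both have $\eta\le2r$, their gradients are $O(r^\beta)$. Otherwise $\eta\ge r$ on the segment between them, and their gradients differ by $O(r\cdot r^{\beta-1})$. Thus $f$ and $g$ are $C^{1,\beta}$.

Next we check (9), with $\eta=|\sin y|$. The first condition is clear, as is the second when $\eta=0$. If $\sigma\ge-1/2$, then (17) and (18) give
$$(\partial_yg)^2\le C\eta^{2\beta}\omega(\sigma)\le-C\partial_xg .$$
If $\sigma<-1/2$, then $[x]_-\ge\eta^{1-\beta}/2\ge\eta^2/2$, and
$$(\partial_yg)^2\le C\eta^{2\beta}\le C[x]_-^\beta\le-C\partial_xg .$$

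We may therefore apply Lemma 2.6 with $m=1$. At the penalty solution, $\eta=\sin t\sim\lambda^{-k}$, and (11) gives
$$x^k=\lambda^k\eta^{1+\beta}\chi(\sigma)=(1+o(1))\,\eta^\beta\chi(\sigma).$$
Thus $x\le C\eta^{\beta/k}$. If $\sigma\le1/2$, then $\chi(\sigma)\ge\chi(1/2)>0$ and $x\ge c\eta^{\beta/k}$. If $\sigma>1/2$, then $x\ge\eta^{1-\beta}/2\ge\eta^{\beta/k}/2$, because $1-\beta\le\beta/k$. Hence $x$ has exact order $\lambda^{-\beta}$. Finally, $y_\lambda=O(\lambda^{-k})$. ∎

Theorems 2.5 and 2.8 together prove the table in Section 1.

## 3. The multipliers of a linearly constrained VI

Let $K=\{x:Ax=b,\ x\ge0\}$ be nonempty, where $A\in\mathbb R^{m\times n}$ has full row rank. The problem $VI(K,F)$ asks for $x^*\in K$ with $(x-x^*)^TF(x^*)\ge0$ for all $x\in K$. Its KKT system is the MiCP with
$$\Phi(u,x)=\begin{pmatrix}Ax-b\\ F(x)-A^Tu\end{pmatrix},$$
where $u$ is now the free variable and $x$ is the constrained one.

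**Problem 3.** Find $(u_\lambda,x_\lambda)$ such that
$$Ax_\lambda=b,\qquad F(x_\lambda)-A^Tu_\lambda=\lambda[x_\lambda]_-^{1/k}. \tag{19}$$

Suppose that $F$ is continuous and strongly monotone on $\mathbb R^n$ with modulus $\alpha>0$, that is, $\xi$-monotone with $\xi=2$. By [3, Section 3], the VI has a unique solution $x^*$, its multiplier set $U$ is nonempty, and (19) has a unique solution. The next theorem shows that the barrier does not apply to this class when $F$ is locally Lipschitz. It needs no boundedness of $U$ and no strict complementarity.

**Theorem 3.1.** Let $F$ be strongly monotone and locally Lipschitz on $\mathbb R^n$, and let $k\ge1$. Then $\|F(x^*)-A^Tu\|_{1+k}$ has a unique minimizer $\bar u$ over $U$, and
$$\|x_\lambda-x^*\|+\|u_\lambda-\bar u\|=O(\lambda^{-k}).$$
The order $k$ cannot be improved for either term.

*Proof.* The mapping $\Phi$ is monotone and $S=U\times\{x^*\}$. Moreover, $\Phi$ is affine on $\mathbb R^m\times\{x^*\}$, which contains $\operatorname{aff}S$.

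Put $s_\lambda=F(x_\lambda)-A^Tu_\lambda$. The inequalities (4) and (5) did not use boundedness of the penalty solutions. They show that $s_\lambda$ is bounded and that $\alpha\|x_\lambda-x^*\|^2\le C\varepsilon$. Since $A^T$ is injective, $u_\lambda$ is bounded too. Lemma 2.3 now applies, and the injectivity of $A^T$ shows that $S_k$ is a single point $(\bar u,x^*)$. By Theorem 2.5(3), it suffices to prove $e_\lambda=O(\varepsilon)$.

Let $I=\{i:(x_\lambda)_i<0\}$. For large $\lambda$ we have $x^*_I=0$, because $x_\lambda\to x^*$. There are finitely many such $I$, so Hoffman's bound gives $x'\in K$ with $x'_I=0$ and $\|x'-x_\lambda\|\le C\varepsilon$. Since $s_\lambda$ is supported in $I$,
$$F(x_\lambda)^T(x'-x^*)=s_\lambda^T(x'-x^*)=0\le F(x^*)^T(x'-x^*).$$
Strong monotonicity then gives
$$\alpha\|x'-x^*\|^2\le(F(x')-F(x_\lambda))^T(x'-x^*)\le C\varepsilon\|x'-x^*\| .$$
Thus $\|x_\lambda-x^*\|=O(\varepsilon)$. The set $U$ is defined by the linear system
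$$F(x^*)-A^Tu\ge0,\qquad (x^*)^T(F(x^*)-A^Tu)=0 .$$
As $s_\lambda\ge0$ and $(x^*)^Ts_\lambda=0$, the point $u_\lambda$ violates this system by $O(\varepsilon)$. Hence $\operatorname{dist}(u_\lambda,U)=O(\varepsilon)$, as required.

For sharpness, take the constraint $x_1+x_2=1$ and $F(x)=(x_1,x_2+2)$. Then $x^*=(1,0)$ and $\bar u=1$. The solution of (19) is $x_\lambda=(1+t,-t)$, $u_\lambda=1+t$, where $\lambda t^{1/k}=1-2t$. Thus $t\sim\lambda^{-k}$. ∎

## 4. Application in asymmetric traffic assignment

The route costs in the traffic model of [3, Section 4] are assumed to be monotone, and the multiplier $u$ represents the minimum travel cost. We show that the conclusion of Theorem 3.1 can fail in this setting.

### 4.1. The network

There is one origin-destination pair with unit demand, joined by four parallel links with flows $h_1,\dots,h_4$. Let $g_1$ be as in Theorem 2.7, and let $M\ge1$ be a constant $M_0$ for which it satisfies (9). Put $B(h)=(1+h_1+h_2+h_3+h_4)^3$ and define the link costs
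$$
\begin{aligned}
F_1(h)&=B(h)+1-2h_2-h_3-h_4-g_1(h_1,h_3),\\
F_2(h)&=B(h)+2h_1,\\
F_3(h)&=B(h)+1+h_1+Mh_3,\\
F_4(h)&=B(h)+h_1 .
\end{aligned}
$$
The user equilibria are the solutions of $VI(K,F)$, where $K$ is the unit simplex.

### 4.2. Convergence of the travel cost

**Theorem 4.1.** The mapping $F$ is $C^\infty$ and monotone on $\mathbb R^4$. On a neighborhood of $K$, each $F_i$ is a cubic polynomial with nonnegative coefficients. For every $k\ge1$ and all large $\lambda$, equation (19) has a unique solution $(u_\lambda,h_\lambda)$. The flow $h_\lambda$ is within $O(\lambda^{-k})$ of the equilibrium set, and $(u_\lambda,h_\lambda)\to(8,(0,0,0,1))$, but
$$u_\lambda-8=(h_\lambda)_1\sim2^{1/k}\lambda^{-1}.$$

*Proof.* The mapping $F$ is the sum of a constant, a skew-symmetric linear mapping, and the two mappings
$$B(h)(1,1,1,1)\qquad\text{and}\qquad(-g_1(h_1,h_3),\,0,\,Mh_3,\,0).$$
The first is monotone because $B$ is an increasing function of the total flow. The second is monotone by (9).

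Near $K$ we have $g_1(h_1,h_3)=h_3^2(2-h_1)$. The coefficients of $h_2,h_3,h_4$ and $h_3^2$ in $B$ all equal $3$, so no $F_i$ has a negative coefficient.

When the total flow equals $1$,
$$F_4=8+h_1,\quad F_1-F_4=-h_2-g_1(h_1,h_3),\quad F_2-F_4=h_1,\quad F_3-F_4=1+Mh_3 .$$
In particular, $(x,0,0,1-x)$ is an equilibrium with travel cost $8+x$ for each $x\in[0,1]$.

In the region $h_1,h_4>0$, equation (19) is equivalent to
$$h_4=1-h_1-h_2-h_3,\qquad u=8+h_1,$$
together with the power penalty equation for (10) with $m=1$ and $(x_1,y_1,y_0)=(h_1,h_2,h_3)$. By Lemma 2.6 and (14), the latter has a unique solution, and it satisfies
$$h_1\sim2^{1/k}\lambda^{-1},\qquad h_2=O(\lambda^{-2k}),\qquad h_3=O(\lambda^{-k}).$$
For large $\lambda$ we indeed have $h_1,h_4>0$. We have thus found an isolated solution of (19). This equation is monotone, so its solution set is convex, and the solution is unique. Its flow is within $O(\lambda^{-k})$ of the equilibrium $(h_1,0,0,1-h_1)$. ∎

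**Remark 2.** The costs are polynomial near the feasible set and near all penalty solutions with large $\lambda$. Thus analyticity in Theorem 2.5(3) cannot be replaced by analyticity on a neighborhood of the solution set.

## 5. Conclusions

For smooth monotone MiCPs, the convergence of penalty solutions to their limit cannot be guaranteed with any order above one. This holds even under a Lipschitz error bound, and for every penalty function in the sense of Definition 2.1. For bounded power penalty solutions with $k\ge1$ and such an error bound, we determined the exact worst-case order of approach to $S_k$ in the classes $C^1$, $C^{1,\beta}$, $C^\infty$ and real analytic. In the class $C^\infty$, the choice $k=1$ already attains the optimal order, although a larger $k$ still reduces the distance to the whole solution set. The full order $k$ holds for analytic mappings under the same assumptions, and for the multipliers of the strongly monotone, locally Lipschitz problems of Section 3.
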